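# Bounding the Laplacian Spectral Radius from Overlapping Random Egonets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Preciado used the radius-$r$ neighborhoods (egonets) of $s$ random nodes to compute a lower confidence bound on the largest eigenvalue $\lambda_1$ of the normalized Laplacian of an $n$-node graph. Their theorem does not say how close the bound is to the spectrum. We construct a bound $\widehat\beta$ that is never smaller than theirs and that uses node labels to exploit overlaps between egonets. For every weighted graph and every $k$, with probability at least $1-e^{-ks/(8n)}-2e^{-\sqrt n/100}$,
$$\lambda_k-O\Big(\frac{\log^2(8n/k)}{R^2}\Big)\le\widehat\beta\le\lambda_1,\qquad R=\frac{r\log n}{\log(en/s)},$$
where $\lambda_k$ is the $k$-th largest eigenvalue. This error, capped at $1$, is optimal up to a constant factor when $ks\ge16n$ and the ratios $n/s$ and $n/k$ exceed constant multiples of $r^2$ and $R^2$, respectively. When the top eigenvector is sufficiently spread out, we also obtain a two-sided confidence interval for $\lambda_1$ itself.

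## 1 Introduction

Large networks are often observed by choosing some nodes at random and exploring a few hops around each of them. Wu and Preciado [21] asked what such a sample reveals about the spectral radius $\lambda_1$ of the normalized Laplacian. They average local contributions to the first $2r+1$ spectral moments and pass the averages to a convex program. Their main theorem states that the value of this program is at most $\lambda_1$ with a prescribed probability.

This leaves open how accurate the bound is and how accurate any bound can be. In this paper we answer both questions over a wide range of parameters. The answer depends on information that averaging discards: one sampled node may lie in the egonet of another.

### 1.1 Previous Work

The method of [21] builds on moment bounds for the support of a measure [13] and their application to networks [18, 19]. Later work on local spectral estimation has mostly concerned the whole eigenvalue distribution. Cohen-Steiner, Kong, Sohler and Valiant [6] approximate it within Wasserstein distance $\varepsilon$ using $2^{O(1/\varepsilon)}$ queries, and Braverman, Krishnan and Musco [3] do so in time $n\cdot\mathrm{poly}(1/\varepsilon)$. Lower bounds appear in [8, 17], and Li, Liao and Yang [14] showed that the exponent in [6] has the right order. Such approximations say little about the top $k$ eigenvalues when $k\ll\varepsilon n$.

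Methods based on random principal submatrices [1, 16] have errors proportional to $n$ or to the Frobenius norm, which is too coarse here. With access to the whole matrix, $r$ Lanczos steps from a random vector give error $O((\log n/r)^2)$ [12]. Klusowski and Wu [10] study optimal motif counting under neighborhood sampling. We know of no earlier matching upper and lower bounds for the problem of [21].

Several of our tools are borrowed.

- Chebyshev amplification is the standard device in the analysis of Lanczos methods [12].
- Unbiased moment estimates from partial data appear in [9, 11].
- Extrapolating the expected trace of a random submatrix, as a polynomial in the sampling rate, goes back to Bourgain and Tzafriri [2]; see also [20].
- Chatterjee and Ledoux [4] used interlacing to prove concentration for spectra of random submatrices.
- Comparing two copies of an odd cycle with its double cover is the starting point of [8]. We replace the cycle by a subdivided Ramanujan graph [15].

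### 1.2 Our Contribution

Call $R=r\log n/\log(en/s)$ the *effective radius* of the sample. We prove the following.

- **A bound that always holds** (Theorem 4.2). We compute a number that lies between the bound of [21] and $\lambda_1$ for every sample. Suppose that a unit top eigenvector has squared entries at most $\mu$. Then this number is within $\frac54(\log(8n/s)/r)^2$ of $\lambda_1$ with probability at least $1-e^{-s/(8n\mu)}$.
- **The main bound** (Theorem 4.3). We compute a bound that is at most $\lambda_1$ and at least $\lambda_k-O((\log(8n/k)/R)^2)$, with probability at least $1-e^{-ks/(8n)}-2e^{-\sqrt n/100}$. It does not depend on $k$, and it needs no assumption on degrees, weights or eigenvectors.
- **Optimality** (Theorem 5.4). If $n/s\ge C_0r^2$ and $n/k\ge C_0R^2$ for an absolute constant $C_0$, every estimator has error at least of order $\min\{1,(\log(n/k)/R)^2\}$. If also $ks\ge16n$, this is the minimax error.
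- **Labels are needed** (Theorem 5.6). If $n/k\ge C_0r^2$, every estimator that sees only the isomorphism types of egonets has error at least of order $\min\{1,(\log(n/k)/r)^2\}$, even if it sees all $n$ of them. This covers every method that averages local moments.

The comparison with $\lambda_k$ cannot be avoided in general, since $o(n)$ egonets do not determine $\lambda_1$ within a small constant (Proposition 5.7).

## 2 Problem Formulation

### 2.1 Notation and Preliminaries

Let $\mathcal G$ be an undirected graph on $n\ge3$ nodes, with positive edge weights, no self-loops and no isolated nodes. Its normalized Laplacian is $L=I-D^{-1/2}WD^{-1/2}$, where $W$ is the weighted adjacency matrix and $D$ is the diagonal matrix of weighted degrees. The diagonal entries of $L$ equal $1$, and its eigenvalues satisfy $2\ge\lambda_1\ge\dots\ge\lambda_n=0$ [5].

Let $\Pi_k$ be the orthogonal projector onto the span of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$, with any choice in case of ties. Put
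$$\mu_k=\max_v\,(\Pi_k)_{vv}\in[k/n,\,1].$$

We write $M[U]$ for the principal submatrix of $M$ indexed by $U$. The set of nodes within $r$ hops of $v$ is $\mathcal N_{v,r}$, and the subgraph it induces is the *egonet* of $v$. Logarithms are natural unless a base is shown.

The Chebyshev polynomial $T_N$ satisfies $|T_N|\le1$ on $[-1,1]$ and increases on $[1,\infty)$. We also use $T_N(\cosh x)=\cosh(Nx)$ and $T_j\circ T_r=T_{jr}$.

### 2.2 Problem Statement

Let $1\le r,s\le n$ be integers. We draw distinct nodes $v_1,\dots,v_s$ uniformly at random and put $\mathcal S_m=\{v_1,\dots,v_m\}$ and $\mathcal S=\mathcal S_s$. An estimator is given $n$ and the egonet of each $v\in\mathcal S$, with its node labels, its edge weights, and the weighted degrees in $\mathcal G$ of its nodes. It therefore knows $L[\mathcal N_{v,r}]$, which is the local matrix used in [21].

The bound of [21] is defined as follows. Let
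$$\widetilde m_i=\frac1s\sum_{v\in\mathcal S}\big(L[\mathcal N_{v,r}]^i\big)_{vv}.$$
Then $\widetilde\beta_r$ is the infimum of those $x$ for which there are numbers $m_0=m_1=1,m_2,\dots,m_{2r+1}$ with $|m_i-\widetilde m_i|\le t_i$ and
$$(m_{i+l})_{i,l=0}^r\succeq0,\qquad (x\,m_{i+l}-m_{i+l+1})_{i,l=0}^r\succeq0. \tag{2.1}$$
The tolerances $t_i\ge0$ come from Hoeffding's inequality and are chosen so that $\Pr(\widetilde\beta_r\le\lambda_1)\ge\Delta$ for a prescribed $\Delta$.

**Problem.** Find an estimator $\beta$ such that $\lambda_k-\varepsilon\le\beta\le\lambda_1$ with high probability on every graph, with $\varepsilon$ as small as possible.

Throughout, we use the parameters
$$b=\log\frac{en}{s}\ge1,\qquad R=\frac{r\log n}{b},\qquad j=\Big\lfloor\frac{\log n}{25\,b}\Big\rfloor,\qquad J=\max\{j,1\}.$$
Note that $R\ge r/2$ and $Jr\ge R/50$.

## 3 Spectral Moments from Overlapping Egonets

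We first show that the sample reveals a random principal submatrix of a degree-$r$ polynomial in $L$. We then use this submatrix to estimate a moment of degree $jr$.

### 3.1 Chebyshev Matrices on the Sample

For a threshold $\theta\in[1,2]$, define
$$B_\theta=T_r\big(2L/\theta-I\big).$$
We always have $B_\theta\succeq-I$. If $\theta\ge\lambda_1$, then $\|B_\theta\|\le1$.

**Lemma 3.1.** *The matrix $B_\theta[\mathcal S]$ can be computed from the sampled egonets.*

*Proof.* For $i\le r$, the entry $(L^i)_{vu}$ is a sum over walks of length $i$ from $v$, where a step may stay in place. These walks remain in $\mathcal N_{v,r}$. Hence row $v$ of $B_\theta$ vanishes outside $\mathcal N_{v,r}$, and on that set it equals row $v$ of $T_r(2L[\mathcal N_{v,r}]/\theta-I)$. The labels identify the columns that belong to $\mathcal S$. ∎

The next lemma shows that large eigenvalues are visible in the submatrix.

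**Lemma 3.2.** *Let $M\succeq-I$ be a symmetric $n\times n$ matrix. Let $\Pi$ project onto $k$ orthonormal eigenvectors of $M$ whose eigenvalues are at least $y=4n/\max\{k,s\}$, and let $\mu=\max_v\Pi_{vv}$. Then*
$$\Pr\big(\lambda_{\max}(M[\mathcal S])\le1\big)\le e^{-ks/(8n\mu)}.$$

*Proof.* The variable $\mu^{-1}\operatorname{tr}\Pi[\mathcal S]$ is a sum of $s$ numbers in $[0,1]$ drawn without replacement, and its mean is $ks/(n\mu)$. Chernoff's bound applies to such sums [7, Theorem 4]. Thus $\operatorname{tr}\Pi[\mathcal S]\ge ks/(2n)$, except with probability $e^{-ks/(8n\mu)}$.

The rank of $\Pi[\mathcal S]$ is at most $\min\{k,s\}$. On the above event, therefore,
$$\lambda_{\max}(\Pi[\mathcal S])\ge\frac{\max\{k,s\}}{2n}=\frac2y.$$
Since $M\succeq-I+(1+y)\Pi$, we get $\lambda_{\max}(M[\mathcal S])\ge-1+2(1+y)/y>1$. ∎

### 3.2 Moment Estimation by Extrapolation

In this subsection we assume $j\ge1$. Then $n\ge e^{25}$, $s/n\ge n^{-1/25}$ and $s\ge j$. Put
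$$\Gamma=\frac{4n}{s},\qquad h=\lfloor s/j\rfloor,\qquad c_i=\prod_{\substack{0\le l\le j\\ l\ne i}}\frac{n-lh}{(i-l)h}\quad(0\le i\le j).$$
For a symmetric $n\times n$ matrix $M$, define
$$Z(M)=\sum_{i=1}^jc_i\operatorname{tr}T_j\big(M[\mathcal S_{ih}]\big).$$
This statistic depends only on $M[\mathcal S]$ and the order of the sample. To control it, we need a consequence of interlacing.

**Lemma 3.3.** *Let $X$ and $X'$ be symmetric matrices of the same size, both of norm at most $\Gamma$. Then*
$$|\operatorname{tr}T_j(X)-\operatorname{tr}T_j(X')|\le V\operatorname{rank}(X-X'),\qquad V:=4(2\Gamma)^j.$$

*Proof.* Let $N(x)$ and $N'(x)$ count the eigenvalues of $X$ and $X'$ above $x$. By interlacing, $|N-N'|\le\operatorname{rank}(X-X')$. The difference of the traces is $\int_{-\Gamma}^{\Gamma}T_j'(x)\,(N(x)-N'(x))\,dx$. Finally,
$$\int_{-\Gamma}^\Gamma|T_j'|=2j+2(T_j(\Gamma)-1)\le V.\qquad∎$$

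**Theorem 3.4.** *Let $j\ge1$, and let $M$ be a fixed symmetric $n\times n$ matrix with $\|M\|\le\Gamma$.*

*(i) We have $\Pr\big(|Z(M)-\operatorname{tr}T_j(M)|\ge n/2\big)\le2j\,e^{-\sqrt n/50}$.*

*(ii) Let $M'$ be symmetric with $\operatorname{rank}(M'-M)\le n^{4/5}/8$. Then $|Z(M')-Z(M)|\le n/2$ for every sample with $\|M'[\mathcal S]\|\le\Gamma$.*

*Proof.* Extend the sample to a uniform ordering of all nodes, and let $F(m)=\mathbb E\operatorname{tr}T_j(M[\mathcal S_m])$, with $F(0)=0$. For $1\le i\le j$, expand $\operatorname{tr}(M[\mathcal S_m]^i)$ over closed sequences of $i$ indices. A sequence with $w$ distinct indices lies in $\mathcal S_m$ with probability
$$\frac{m(m-1)\cdots(m-w+1)}{n(n-1)\cdots(n-w+1)}.$$
The zeroth power has trace $m$. Hence $F$ is a polynomial in $m$ of degree at most $j$. Lagrange interpolation at $0,h,\dots,jh$ gives
$$\mathbb EZ(M)=F(n)=\operatorname{tr}T_j(M).$$

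Let $\Lambda=\sum_i|c_i|$. We have $|c_i|\le(n/h)^j/(i!\,(j-i)!)$ and $h\ge s/(2j)$, so $\Lambda\le(2n/h)^j/j!\le(4en/s)^j$. Consequently
$$V\Lambda\le4\big(32e\,(n/s)^2\big)^j\le4e^{5bj}\le4n^{1/5}. \tag{3.1}$$

Replacing one element of a set $U$ changes only one row and one column of $M[U]$. By Lemma 3.3, it changes $\operatorname{tr}T_j(M[U])$ by at most $2V$.

Now reveal $v_1,\dots,v_m$ one at a time. The conditional laws of $\mathcal S_m$ given two possible values of the next node can be coupled by transposing those two nodes. The coupled sets differ by at most one replacement. Thus the Doob martingale of $\operatorname{tr}T_j(M[\mathcal S_m])$ has increments at most $2V$. For $m\le s$, Azuma's inequality and (3.1) give
$$\Pr\Big(|\operatorname{tr}T_j(M[\mathcal S_m])-F(m)|\ge\frac n{2\Lambda}\Big)\le2\exp\Big(-\frac{n^2}{32\,sV^2\Lambda^2}\Big)\le2e^{-n^{3/5}/512}.$$
Since $n\ge e^{25}$, we have $n^{3/5}/512\ge\sqrt n/50$. A union bound over $m=h,\dots,jh$ proves (i).

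For (ii), the matrices $M[\mathcal S_{ih}]$ and $M'[\mathcal S_{ih}]$ have norm at most $\Gamma$, and their difference has rank at most $n^{4/5}/8$. Lemma 3.3 and (3.1) give $|Z(M')-Z(M)|\le V\Lambda\,n^{4/5}/8\le n/2$. ∎

## 4 Bounds on the Spectral Radius

We test the hypothesis $\lambda_1\le\theta$ at each point of the grid
$$\Theta=\{1+i/(Jr)^2:\ 0\le i\le(Jr)^2\}.$$
There are two tests.

- The *norm test* rejects $\theta$ if $\lambda_{\max}(B_\theta[\mathcal S])>1$.
- The *trace test* rejects $\theta$ if $j\ge1$ and $Z(B_\theta)>2n$.

Let $\beta_{\rm loc}=\max_{v\in\mathcal S}\lambda_{\max}(L[\mathcal N_{v,r}])$, which is at least $1$. Define $\widehat\beta_0$ as the maximum of $\beta_{\rm loc}$ and the grid points rejected by the norm test. Define $\widehat\beta$ as the maximum of $\widehat\beta_0$ and the grid points rejected by the trace test.

By Lemma 3.1, both numbers are computable from the data. The number of arithmetic operations and symmetric eigenvalue computations is polynomial in $r$, $\log n$ and the total size of the egonets.

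### 4.1 A Bound That Always Holds

The following lemma selects the threshold at which we analyze the tests.

**Lemma 4.1.** *Let $1\le N\le Jr$ be an integer, let $A\ge4$, and put $\varepsilon=(\log(2A)/N)^2$. If $\lambda_k-\frac54\varepsilon>1$, then some $\theta\in\Theta$ satisfies*
$$\lambda_k-\tfrac54\varepsilon\le\theta<\lambda_k\qquad\text{and}\qquad T_N(2\lambda_k/\theta-1)\ge A.$$

*Proof.* Since $\log(2A)>2$, the mesh of $\Theta$ is at most $\varepsilon/4$. Choose $\theta\in\Theta$ in $[\lambda_k-\frac54\varepsilon,\lambda_k-\varepsilon]$. As $\theta\le2$ and $\varepsilon\le1$, we have $2\lambda_k/\theta-1\ge1+\varepsilon\ge\cosh\sqrt\varepsilon$. Hence $T_N(2\lambda_k/\theta-1)\ge\frac12e^{N\sqrt\varepsilon}=A$. ∎

**Theorem 4.2.** *For every graph, every sample and all tolerances $t_i\ge0$,*
$$\widetilde\beta_r\le\widehat\beta_0\le\lambda_1.$$
*Moreover, for each $1\le k\le n$, with probability at least $1-e^{-ks/(8n\mu_k)}$,*
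$$\widehat\beta_0\ge\lambda_k-\frac54\left(\frac{\log(8n/\max\{k,s\})}{r}\right)^2.$$

*Proof.* The numbers $\widetilde m_i$ are the moments of a probability measure $\nu$ on $[0,\beta_{\rm loc}]$, namely the average of the spectral measures of the local matrices at their centers. Take $m_i=\widetilde m_i$ and $x=\beta_{\rm loc}$ in (2.1). The two quadratic forms become $\int p^2\,d\nu$ and $\int(\beta_{\rm loc}-z)\,p(z)^2\,d\nu(z)$, for polynomials $p$ of degree at most $r$. Both are nonnegative, so $\widetilde\beta_r\le\beta_{\rm loc}\le\widehat\beta_0$.

Interlacing gives $\beta_{\rm loc}\le\lambda_1$. The norm test never rejects a threshold $\theta\ge\lambda_1$, because then $\|B_\theta\|\le1$. Thus $\widehat\beta_0\le\lambda_1$.

The last claim is trivial if its right side is at most $1$. Otherwise apply Lemma 4.1 with $N=r$ and $A=4n/\max\{k,s\}$. For the resulting $\theta$, the eigenvalues of $B_\theta$ on the range of $\Pi_k$ are at least $A$. By Lemma 3.2, the norm test rejects $\theta$ with the stated probability. ∎

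In particular, the main theorem of [21] holds with probability one. Taking $k=1$ gives a two-sided interval. If a unit top eigenvector has squared entries at most $\kappa/n$ and $s\ge8\kappa\log(1/\delta)$, then with probability at least $1-\delta$,
$$\widehat\beta_0\le\lambda_1\le\widehat\beta_0+\frac54\Big(\frac{\log(8n/s)}r\Big)^2. \tag{4.1}$$

### 4.2 A Bound at the Effective Radius

Theorem 3.4(i) cannot be applied directly to $B_\theta$ when $\theta<\lambda_1$. A few eigenvalues of $L$ well above $\theta$ can make $\|B_\theta\|$ exponentially large in $r$. The two tests together overcome this. If there are many such eigenvalues, the norm test rejects. If there are few, they form a low-rank perturbation, and this perturbation has little effect on $Z$ whenever the norm test accepts. This gives the main result.

**Theorem 4.3.** *Let $n\ge3$, $1\le r,s\le n$, and $\delta_n=e^{-\sqrt n/100}$. For every weighted graph on $n$ nodes, $\widehat\beta\ge\widetilde\beta_r$ always holds, and*
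$$\Pr\big(\widehat\beta\le\lambda_1\big)\ge1-\delta_n. \tag{4.2}$$
*Moreover, for each $1\le k\le n$,*
$$\Pr\left(\widehat\beta\ge\lambda_k-3125\,\frac{\log^2(8n/k)}{R^2}\right)\ge1-e^{-ks/(8n\mu_k)}-\delta_n. \tag{4.3}$$
*Since $\mu_k\le1$, the term $e^{-ks/(8n\mu_k)}$ is at most $e^{-ks/(8n)}$.*

*Proof.* The first claim follows from Theorem 4.2. If $j=0$, then $\widehat\beta=\widehat\beta_0$ and $R\le50r$, so that theorem gives the other claims too. Assume from now on that $j\ge1$.

To prove (4.2), let $\theta\in\Theta$ with $\theta\ge\lambda_1$. Then $\|B_\theta\|\le1$, and so $\operatorname{tr}T_j(B_\theta)\le n$. By Theorem 3.4(i), the trace test rejects $\theta$ with probability at most $2je^{-\sqrt n/50}$. There are at most $2j^2r^2$ thresholds, and
$$4j^3r^2e^{-\sqrt n/50}\le n^3e^{-\sqrt n/50}\le\delta_n$$
because $n\ge e^{25}$. Together with $\widehat\beta_0\le\lambda_1$, this proves (4.2).

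To prove (4.3), put $\varepsilon=(\log(8n/k)/(jr))^2$. Since $jr\ge R/50$, it suffices to show that $\widehat\beta\ge\lambda_k-\frac54\varepsilon$ with the stated probability. We may assume that $\lambda_k-\frac54\varepsilon>1$. Take $\theta$ from Lemma 4.1 with $N=jr$ and $A=4n/k$. Write $B=B_\theta$ and $y=T_r(2\lambda_k/\theta-1)\ge1$. The eigenvalues of $B$ on the range of $\Pi_k$ are at least $y$, and
$$T_j(y)=T_{jr}(2\lambda_k/\theta-1)\ge4n/k. \tag{4.4}$$
Let $K$ be the number of eigenvalues of $B$ above $\Gamma=4n/s$. We show that $\theta$ is rejected with the required probability, distinguishing three cases that do not depend on the sample.

*Case 1: $y\ge\Gamma$.* By Lemma 3.2, the norm test rejects except with probability $e^{-ks/(8n\mu_k)}$.

*Case 2: $K>n^{4/5}/8$.* Apply Lemma 3.2 to these $K$ eigenvalues, using $\mu\le1$. Since $s/n\ge n^{-1/25}$, the norm test rejects except with probability
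$$e^{-Ks/(8n)}\le e^{-n^{19/25}/64}\le\delta_n.$$

*Case 3: $y<\Gamma$ and $K\le n^{4/5}/8$.* Let $M$ be obtained from $B$ by lowering each eigenvalue above $\Gamma$ to $\Gamma$. The spectrum of $M$ lies in $[-1,\Gamma]$, and $\operatorname{rank}(B-M)=K$. At least $k$ eigenvalues of $M$ are at least $y$, and $T_j\ge-1$ on $[-1,\infty)$. By (4.4),
$$\operatorname{tr}T_j(M)\ge kT_j(y)-(n-k)>3n.$$
Theorem 3.4(i) gives $Z(M)>5n/2$, except with probability $2je^{-\sqrt n/50}\le\delta_n$.

Suppose that $Z(M)>5n/2$ and that the norm test does not reject. Then $-I\preceq B[\mathcal S]\preceq I$. Theorem 3.4(ii), with $M'=B$, gives $Z(B)\ge Z(M)-n/2>2n$. So the trace test rejects. ∎

## 5 Optimality Analysis

We now build two graphs whose top eigenvalues differ but whose sampled egonets look alike. Throughout this section, $C_0$ is a sufficiently large absolute constant and $c_0=10^{-7}$.

### 5.1 Two Graphs with Matching Egonets

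We use the following theorem of Lubotzky, Phillips and Sarnak [15]. For every sufficiently large prime $p\equiv1\pmod{20}$, there is a connected, non-bipartite, $6$-regular simple graph $X$ on $m=p(p^2-1)/2$ nodes. Its girth is at least $2\log_5p\ge\frac25\log m$, and its adjacency eigenvalues are at least $-2\sqrt5$. By the prime number theorem for arithmetic progressions, every interval $[x/2,x]$ with $x$ sufficiently large contains such an $m$.

**Lemma 5.1.** *Let $\ell$ be odd, and let $H$ be obtained from $X$ by replacing each edge with a path of length $\ell$. Then $\lambda_1(H)\le2-1/(20\ell^2)$.*

*Proof.* For a function $f$ on the nodes of $H$, let $Q=\sum_{uv\in E(H)}(f(u)+f(v))^2$. The number $2-\lambda_1(H)$ is the minimum of $Q/\sum_vd_vf(v)^2$, where $d_v$ is the degree of $v$.

Let $Q_e$ be the part of $Q$ on the path that replaces $e=xy$. Since $\ell$ is odd, $f(x)+f(y)$ is an alternating sum of the terms $f(u)+f(v)$ along this path. By Cauchy–Schwarz, $(f(x)+f(y))^2\le\ell Q_e$. Summing over $e$ gives
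$$\tfrac32\sum_{x\in V(X)}f(x)^2\le(6-2\sqrt5)\sum_{x\in V(X)}f(x)^2\le\ell Q.$$
Fix an endpoint $x_e$ of each $e$. In the same way, every node $z$ on the path of $e$ satisfies $f(z)^2\le2f(x_e)^2+2\ell Q_e$. Therefore
$$\sum_vd_vf(v)^2\le\sum_e2\ell\big(2f(x_e)^2+2\ell Q_e\big)\le24\ell\sum_{x\in V(X)}f(x)^2+4\ell^2Q\le20\ell^2Q.\qquad∎$$

**Construction.** Let $\rho\ge1/2$ satisfy $n/k\ge C_0\rho^2$, and put $a=\log(n/k)$. Let $\ell$ be the least odd integer that is at least $420\rho/a$. Then $\ell\le424\rho\le424e^{a/2}/\sqrt{C_0}$. Hence $n/(12k\ell)\ge2e^{a/2}$, which is large. Choose $X$ with
$$\frac n{24k\ell}\le m\le\frac n{12k\ell},$$
so that $m\ge e^{a/2}$. Let $H$ be as in Lemma 5.1. Let $\mathcal F$ consist of $k$ disjoint copies of $H$, and mark one node in each copy as its *root*.

Since $H$ has at most $3m\ell$ nodes, $\mathcal F$ has at most $n/4$ nodes. Add a set $P$ of at least $n/2$ further nodes, so that
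$$\mathcal V=(V(\mathcal F)\times\mathbb Z_2)\cup P$$
has exactly $n$ elements. Define two graphs on $\mathcal V$. In both, $P$ is a disjoint union of cliques of sizes $3$ and $4$. For each edge $uv$ of $\mathcal F$ and each $i\in\mathbb Z_2$:

- $\mathcal G_0$ has an edge between $(u,i)$ and $(v,i)$;
- $\mathcal G_1$ has an edge between $(u,i)$ and $(v,i+1)$.

These graphs are unweighted and have maximum degree $6$.

We also use a *connected variant*. In both graphs, join one fixed node of $P$ to one node of every other clique, and to both $(x,0)$ and $(x,1)$ for every root $x$. The new edges have a sufficiently small weight $\eta>0$. Everything below applies to both variants.

**Lemma 5.2.** *The girth of $\mathcal F$ is at least $84\rho$. Moreover, $\mu_k(\mathcal G_1)\le13k/n$ and*
$$\lambda_k(\mathcal G_1)-\lambda_1(\mathcal G_0)>c_0\min\{1,(a/\rho)^2\}.$$

*Proof.* The girth is at least $\ell\cdot\frac25\log m\ge\ell a/5\ge84\rho$.

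Consider the unweighted variant. The cliques have eigenvalues at most $3/2$, so Lemma 5.1 gives $\lambda_1(\mathcal G_0)\le2-1/(20\ell^2)$. The graph $\mathcal G_1$ contains $k$ copies of the bipartite double cover of $H$. This cover is connected, because $H$ is connected and not bipartite. Each copy contributes a simple eigenvalue $2$, whose unit eigenvector has squared entries
$$\frac{d_v}{12m\ell}\le\frac1{2m\ell}\le\frac{12k}n.$$
Thus $\lambda_k(\mathcal G_1)=2>\lambda_{k+1}(\mathcal G_1)$ and $\mu_k(\mathcal G_1)\le12k/n$.

By continuity in $\eta$, both variants have $\mu_k(\mathcal G_1)\le13k/n$ and $\lambda_k(\mathcal G_1)-\lambda_1(\mathcal G_0)\ge1/(21\ell^2)$. It remains to note that $\ell\le422\max\{1,\rho/a\}$. ∎

For $S\subseteq\mathcal V$, let $\overline S$ be the projection of $S\setminus P$ to $V(\mathcal F)$. A *chain* is a sequence of distinct nodes of $\mathcal F$ in which consecutive nodes are at distance at most $2r+1$.

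**Lemma 5.3.** *Let $t\ge2$. Suppose that $\mathcal F$ has girth at least $12tr$ and that $\overline S$ contains no chain of $t$ nodes. Then there is an involution $\varphi$ of $\mathcal V$, depending only on $\overline S$, with the following properties. It fixes $P$ pointwise and preserves each pair $\{(v,0),(v,1)\}$. For each $w\in S$, it maps the egonet of $w$ in $\mathcal G_0$ isomorphically onto the egonet of $\varphi(w)$ in $\mathcal G_1$, preserving weights and degrees.*

*Proof.* Let $S^+$ be $\overline S$ together with the roots. A chain lies in one copy of $H$, so it contains at most one root. Hence $S^+$ contains no chain of $2t$ nodes.

Let $U$ be the set of nodes of $\mathcal F$ within distance $r$ of $S^+$, and assign to each of them a nearest node of $S^+$. Adjacent nodes of $U$ are assigned nodes at distance at most $2r+1$. So any two distinct nodes assigned within one component of $\mathcal F[U]$ are joined by a chain in $S^+$. It follows that the component lies in a ball of radius $(2t-2)(2r+1)+r$. If this ball contained a cycle, it would contain one of length at most $(4t-3)(2r+1)<12tr$, which is impossible. Thus $\mathcal F[U]$ is a forest.

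Choose a proper coloring $\chi:U\to\mathbb Z_2$ by a fixed rule. Set $\varphi(v,i)=(v,i+\chi(v))$ for $v\in U$, and let $\varphi$ be the identity elsewhere. Then $\varphi$ is an isomorphism between the subgraphs of $\mathcal G_0$ and $\mathcal G_1$ induced on $(U\times\mathbb Z_2)\cup P$. This includes the edges of weight $\eta$, since these attach to both nodes above each root. It also preserves degrees in the full graphs.

In either graph, a walk can enter $V(\mathcal F)\times\mathbb Z_2$ from $P$ only above a root. Hence every walk of length at most $r$ from $S$ or $\varphi(S)$ stays in $(U\times\mathbb Z_2)\cup P$. The egonets therefore correspond. ∎

### 5.2 Limits of Estimation from Egonets

**Theorem 5.4.** *Suppose that $n/s\ge C_0r^2$ and $n/k\ge C_0R^2$, and let*
$$\varepsilon=c_0\min\Big\{1,\frac{\log^2(n/k)}{R^2}\Big\}.$$
*For every estimator $\beta$, possibly randomized, there are labelled $n$-node graphs $\mathcal G_0$ and $\mathcal G_1$ with $\mu_k(\mathcal G_1)\le13k/n$ such that*
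$$\Pr_{\mathcal G_0}\big(\beta>\lambda_1\big)+\Pr_{\mathcal G_1}\big(\beta<\lambda_k-\varepsilon\big)\ge1-\frac1n.$$
*The graphs can be chosen unweighted with maximum degree $6$. Alternatively, they can be chosen weighted and connected.*

*Proof.* Use the construction with $\rho=R$, and put $t=\lceil5\log n/b\rceil$. Since $\log n/b\ge1/2$, we have $3\le t\le7\log n/b$. By Lemma 5.2, the girth of $\mathcal F$ is at least $84R\ge12tr$.

We first show that long chains are unlikely. A path in $\mathcal F$ has at most $6$ choices for its first step. Afterwards it branches only at nodes of degree $6$, which are $\ell$ steps apart. So the number of other nodes within distance $2r+1\le3r$ of a given node is at most
$$3r\cdot6\cdot5^{1+3r/\ell}\le N:=90\,r\,e^{5r/\ell}.$$
Since $a\le\log n$, we have $r/\ell\le ab/(420\log n)\le b/420$. The hypothesis on $s$ gives $r\le e^{b/2}/\sqrt{C_0}$. Therefore
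$$\frac{2s}nN\le\frac{180e}{\sqrt{C_0}}\,e^{-b+b/2+b/10}\le e^{-2b/5}.$$
There are at most $nN^t$ chains of $t$ nodes, and each lies in $\overline{\mathcal S}$ with probability at most $(2s/n)^t$. Hence $\overline{\mathcal S}$ contains such a chain with probability at most $ne^{-2bt/5}\le1/n$.

Now label the nodes by a uniformly random bijection $\pi:\mathcal V\to\{1,\dots,n\}$, and let $\mathbf v=(v_1,\dots,v_s)$. On the pairs $(\mathbf v,\pi)$ for which there is no such chain, consider the map
$$(\mathbf v,\pi)\mapsto(\varphi(\mathbf v),\ \pi\circ\varphi),$$
with $\varphi$ from Lemma 5.3. This map leaves $\overline{\mathcal S}$ unchanged, so it is an involution and preserves the uniform measure. The labelled data from $\mathcal G_0$ at the first pair equal the labelled data from $\mathcal G_1$ at the second. Thus the two laws of the data are within total variation distance $1/n$.

By Lemma 5.2, $\lambda_1(\mathcal G_0)<\lambda_k(\mathcal G_1)-\varepsilon$. The two error probabilities therefore sum to at least $1-1/n$ on average over $\pi$, and hence for some $\pi$. ∎

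**Corollary 5.5.** *Let $\varepsilon^*$ be the infimum of those $\varepsilon$ for which some estimator satisfies $\lambda_k-\varepsilon\le\beta\le\lambda_1$ with probability at least $2/3$ on every $n$-node graph. If $ks\ge16n$, $n/s\ge C_0r^2$ and $n/k\ge C_0R^2$, then, up to absolute constant factors,*
$$\varepsilon^*\asymp\min\left\{1,\ \Big(\frac{\log(n/k)\,\log(n/s)}{r\log n}\Big)^2\right\}.$$

*Proof.* The lower bound is Theorem 5.4. For the upper bound, use Theorem 4.3 and the fact that $\widehat\beta\ge1\ge\lambda_k-1$. The failure probability is at most $e^{-2}+2\delta_n\le1/3$, since $n\ge C_0$. ∎

The interval (4.1) is also optimal in order when $n/s\ge4C_0r^2$, once its length is capped at $1$. Indeed, $\sqrt s\,b\ge\frac12\log n$, as one checks separately for $s\le\sqrt n$ and $s>\sqrt n$. Hence $C_0R^2\le4C_0r^2s\le n$, and Theorem 5.4 applies with $k=1$. It shows that a lower confidence bound valid on all graphs has error at least of order $\min\{1,(\log(n/s)/r)^2\}$ on some graph with $\mu_1\le13/n$.

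Next we show that the gain from $r$ to $R$ requires labels.

**Theorem 5.6.** *If $n/k\ge C_0r^2$, there are graphs $\mathcal G_0$ and $\mathcal G_1$ on the same $n$ nodes such that $\mu_k(\mathcal G_1)\le13k/n$,*
$$\lambda_k(\mathcal G_1)-\lambda_1(\mathcal G_0)>c_0\min\Big\{1,\frac{\log^2(n/k)}{r^2}\Big\},$$
*and every node has isomorphic rooted egonets, including degrees, in the two graphs.*

*Proof.* Use the construction with $\rho=r$ and Lemma 5.2. For a node $w$, apply Lemma 5.3 with $S=\{w\}$ and $t=2$. The egonet of $w$ in $\mathcal G_0$ is isomorphic to that of $\varphi(w)$ in $\mathcal G_1$. The map $(v,i)\mapsto(v,i+1)$, extended by the identity on $P$, is an automorphism of $\mathcal G_1$. So the latter egonet is isomorphic to that of $w$ in $\mathcal G_1$. ∎

For example, take $r=1$, $s=\lfloor n/100\rfloor$ and $k=\lfloor n/\log^3n\rfloor$. Every estimator that ignores labels has worst-case error at least $c_0$, while $\widehat\beta$ has error $O((\log\log n/\log n)^2)$ with probability tending to one.

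Finally, the dependence of the failure probability on $ks/n$ cannot be removed.

**Proposition 5.7.** *If $k\le n/20$ and $s\le n/2$, there are unweighted $n$-node graphs with $\lambda_1(\mathcal G_0)\le5/4$ and $\lambda_k(\mathcal G_1)=2$ that give identical data with probability at least $e^{-20ks/n}$, for every $r$.*

*Proof.* Both graphs have a component that is a clique on $n-2k-3$ nodes. On the other $2k+3$ nodes, let $\mathcal G_0$ be a clique, and let $\mathcal G_1$ consist of $k$ disjoint edges and a triangle. The data agree whenever the sample misses these nodes. This has probability at least $(1-10k/n)^s\ge e^{-20ks/n}$. ∎

Taking $k=1$, we see that when $s=o(n)$, any upper confidence bound on $\lambda_1$ that has level $\Delta$ on all graphs is at least $2$ on $\mathcal G_0$ with probability at least $\Delta-o(1)$. Some assumption, such as the one in (4.1), is therefore needed for a useful upper bound.

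## 6 Conclusion

We have strengthened the confidence bound of Wu and Preciado to one with a guaranteed accuracy, and shown that this accuracy is optimal up to a constant factor in the range of Corollary 5.5. In that range, using the overlaps between labelled egonets replaces the radius $r$ in the error by the effective radius $r\log n/\log(en/s)$.

We have not determined the minimax error when $r^2$ is comparable to or larger than $n/s$, or when $R^2$ is comparable to or larger than $n/k$. The constants are not optimized. In particular, the trace test is an asymptotic device and is inactive for $n<e^{25}$, whereas Theorem 4.2 has small explicit constants for every $n$.
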